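\documentclass[aps,pre,12pt]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\def\s{\sigma}
\def\E{\mathbb{E}}
\def\D{\mathcal{D}}
\def\tb{\bar\theta}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{Infinite memory of the dynamic cavity messages below the spin-glass transition of the Viana--Bray model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Glauber dynamics of the Viana--Bray spin glass on Erd\H{o}s--R\'enyi graphs, with bounded symmetric couplings, taking the thermodynamic limit before the long-time limit. We prove that at every positive temperature below the spin-glass transition, in zero or weak field, the exact dynamic cavity message depends on the remote past by an amount bounded away from zero. No closure with a finite memory window can therefore approximate the messages uniformly in time, however slowly the sample was cooled. In a weak nonzero Gaussian field we also prove that the field-cooled susceptibility stays strictly above its fluctuation-dissipation value. For nonzero Gaussian fields the threshold is sharp: at and above the transition temperature both effects vanish, and the dynamics converges locally to the replica symmetric solution.
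\end{abstract}
\maketitle

\section{Introduction}

The equilibrium of spin systems on sparse random graphs is described by the cavity method \cite{MP}. In its replica symmetric form, a whole branch of the graph is summarized by one number. For the Viana--Bray model \cite{VB} in zero field, the paramagnetic solution becomes unstable when
\begin{equation}
\kappa=c\,\E\tanh^2(\beta J)
\end{equation}
exceeds one, where $c$ is the mean degree and $J$ is a coupling. This is the spin-glass transition \cite{GT}.

The dynamics also obeys exact cavity equations \cite{NB,KM}, but a message is now a function of the whole history of a neighbouring spin. Many practical methods discard the remote part of that history \cite{DFA,MPC}. In continuous time, Aurell, Del Ferraro, Dom\'{\i}nguez and Mulet \cite{CME} obtained their Cavity Master Equation by keeping only the present state of the neighbour. They found good agreement with simulations for ferromagnets, and a failure for the Viana--Bray model at low temperature. Finer closures followed \cite{MM,AMM}. One would like to know whether the failure comes from too short a window, or whether no window is long enough.

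The question is tied to a basic prediction of spin-glass theory. Below the transition the remote past should contribute a finite part of the susceptibility \cite{Som,CK,FMPP,MRT}. This \emph{anomaly} is the mean-field explanation of the gap between field-cooled and zero-field-cooled susceptibilities. It does not follow from slow relaxation alone, since ordinary coarsening is slow and is expected to have no anomaly. Its usual derivation assumes a form of the long-time solution, which simulations have called into question \cite{BBMPR}.

Rigorous results on the low-temperature dynamics of mean-field glasses, on time scales independent of the size, mostly concern spherical models \cite{BDG,Sel}. On regular trees it is known that Glauber dynamics from an invariant initial law approaches the set of Gibbs measures \cite{Shr}. It is also known that the paramagnetic measure cannot be generated from independent local randomness when $\kappa>1$ \cite{Lyo,BSV}, and the converse was announced recently \cite{OAI}. These results do not address the response to the remote past. We know of no earlier proof of the anomaly for a diluted spin glass.

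In this contribution we treat Erd\H{o}s--R\'enyi graphs with bounded symmetric couplings. For every $\kappa>1$ we prove that the messages have infinite memory in zero or weak field, and that the anomaly is positive in a weak nonzero Gaussian field. For $\kappa\le1$ and any nonzero Gaussian field we prove that both vanish. No form of the long-time solution is assumed.

The idea is the following. If the messages forget their past, each branch of the graph selects its state using only its own noise. By sharing part of the noise between two replicas, we can then give their overlap any intermediate value. We show that the cavity equation does not allow intermediate values. The interpolation is borrowed from the study of local algorithms \cite{GS}. Endogeny and recursions for conditional laws come from \cite{AB,MSS}, and a linearized criterion for endogeny appears in \cite{War}.

Section~\ref{sec:model} defines the model and states the results. Section~\ref{sec:rpp} constructs the dynamics from point processes. Section~\ref{sec:limit} relates the memory and the anomaly to one property of the long-time limit. Section~\ref{sec:cavity} analyses the cavity equation and proves the low-temperature results, and Section~\ref{sec:high} treats $\kappa\le 1$.

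\section{The Model Dynamics}\label{sec:model}

Take an Erd\H{o}s--R\'enyi graph with $N$ vertices and edge probability $c/N$. The couplings $J_{ij}$ are i.i.d., with a symmetric law and $0<|J_{ij}|\le1$. The fields are $h_i=H\xi_i$, where $H\ge0$ and the $\xi_i$ are i.i.d., integrable and not almost surely zero. A uniform field is allowed. Spin $\s_i=\pm1$ flips at rate
\begin{equation}
r_i=\frac12\Big[1-\s_i\tanh\beta\Big(h_i+\sum_{j\in\partial i}J_{ij}\s_j\Big)\Big],\qquad 0<\beta<\infty .
\end{equation}
As in \cite{CME}, all spins are initially up. We allow an arbitrary \emph{preparation}: the process starts at a time $-t_0\le0$, and until time $0$ the inverse temperature follows any bounded nonnegative deterministic schedule independent of $N$. A sudden quench is $t_0=0$. The limit $N\to\infty$ is always taken first.

Let $(ij)$ be an edge. The message $p(\s_i,t|X_j)$ of \cite{CME} is the distribution of spin $i$ at time $t$ when spin $j$ is forced to follow the history $X_j$. Its memory beyond a window $\tau\le t$ is
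\begin{equation}
M(t,\tau)=\lim_{N\to\infty}\E\sup_{X_j,X_j'}\big|p(+,t|X_j)-p(+,t|X_j')\big| .
\end{equation}
The supremum is over histories equal to $+1$ throughout $[t-\tau,t]$, so $M$ is nonincreasing in $\tau$. The closure of \cite{CME} treats $M(t,0)$ as zero.

By \emph{Gaussian fields} we mean that $\xi_i$ is standard normal and $H>0$. In that case let $C(t',t)=\lim_N\E[\s_i(t')\s_i(t)]$ and
\begin{equation}
\chi_{\rm FC}(t)=\lim_{N\to\infty}\frac{\E[h_i\s_i(t)]}{H^2},\qquad
\Delta(t,\tau)=\chi_{\rm FC}(t)-\beta\,[1-C(t+\tau,t)] .
\end{equation}
Thus $\chi_{\rm FC}$ is the field-cooled magnetization along the field, divided by the field. The subtracted term is the value that the fluctuation-dissipation theorem assigns to the response accumulated in a time $\tau$. For $t\gg\tau\gg1$ it is the usual expression $\beta(1-q_{EA})$ for the zero-field-cooled susceptibility.

To describe the phases we need the static cavity equation. The local limit of the graph is a Galton--Watson tree $T$ with Poisson$(c)$ offspring and root $o$. Write $|v|$ for the generation of $v$, $T_v$ for its subtree, and $J_v$ for the coupling to its parent. With $a\oplus b=(a+b)/(1+ab)$, the addition law of $\tanh$, the equation is
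\begin{equation}\label{eq:BP}
m_v=\tanh(\beta h_v)\oplus\bigoplus_{k\text{ child of }v}\theta_km_k,\qquad \theta_k=\tanh\beta J_k .
\end{equation}
The \emph{Bethe distribution} of a solution, on generations $0,\dots,n$, is the Ising measure with $\beta h_v$ replaced by $\artanh m_v$ at $|v|=n$. A solution is \emph{endogenous} if $m_v$ is a fixed measurable function of the disorder inside $T_v$. We call $(\beta,H)$ \emph{stable} if there is an endogenous solution satisfying the de Almeida--Thouless condition \cite{AT} in the form
\begin{equation}\label{eq:AT}
\sup_n\ \E\sum_{|v|=n}\Big(\frac{\partial m_o}{\partial m_v}\Big)^2<\infty .
\end{equation}
Otherwise we call it \emph{glassy}.

The point $(\beta,0)$ is glassy exactly when $\kappa>1$. Indeed, take an endogenous solution and reverse all couplings between generations $n$ and $n+1$. This preserves the law of the disorder and reverses $m_o$. Hence $m_o$ has mean zero given the first $n$ generations, for every $n$, and so $m_o=0$. The expectation in \eqref{eq:AT} is then $\kappa^n$.

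We can now state the results. Constants may depend on $c$, $\beta$ and the laws of $J$ and $\xi$.

\begin{theorem}\label{th:memory}
Let $(\beta,H_*)$ be glassy; in particular one may take $\kappa>1$ and $H_*=0$. There are $\varepsilon,\delta>0$ such that, for every $H\ge0$ with $|H-H_*|<\varepsilon$, every preparation and every $\tau\ge0$,
\[
\liminf_{t\to\infty}M(t,\tau)\ge\delta .
\]
\end{theorem}

\begin{theorem}\label{th:anomaly}
In the same setting, with Gaussian fields and $|H-H_*|<\varepsilon$, there is $\delta_H>0$ such that, for every preparation and every $\tau\ge0$,
\[
\liminf_{t\to\infty}\Delta(t,\tau)\ge\delta_H .
\]
\end{theorem}

\begin{theorem}\label{th:high}
Let $\kappa\le1$, with Gaussian fields of any strength $H>0$, and fix a preparation. Then \eqref{eq:BP} has a unique endogenous solution. On $T$, the law given the disorder of the spins in any fixed number of generations converges in probability, as $t\to\infty$, to its Bethe distribution. Moreover
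\[
\lim_{\tau\to\infty}\lim_{t\to\infty}M(t,\tau)=0,\qquad
\lim_{\tau\to\infty}\lim_{t\to\infty}\Delta(t,\tau)=0 .
\]
\end{theorem}

For Gaussian fields, therefore, infinite memory and a positive anomaly occur at some field strength if and only if $\kappa>1$. Theorem~\ref{th:memory} also answers the question about closures. An approximate message that sees only the last $\tau$ time units takes one value on all the histories in the definition of $M$. Its worst error over these histories, averaged over the disorder, is asymptotically at least $\delta/2$, whatever $\tau$ is.

\section{Random Point Processes and Monotonicity}\label{sec:rpp}

Give each vertex a Poisson clock of rate one, whose rings carry independent marks $U$ uniform on $[-1,1]$. At a ring, the spin becomes $+1$ if $U<\tanh\beta(h_i+\sum_jJ_{ij}\s_j)$, and $-1$ otherwise.

A spin at time $t$ depends only on vertices reached by self-avoiding paths along which clocks ring at decreasing times. The mean number of such paths of length $n$ is at most $c^n(t+t_0)^n/n!$. Hence the limits $N\to\infty$ above exist and equal the corresponding quantities on $T$ (see \cite{GR} for the general theory). Let $P_t$ be the semigroup on $T$ at inverse temperature $\beta$, and let $P^{(n)}_t$ update only generations $0,\dots,n$. For almost every tree, all fields and every local $f$, $P^{(n)}_tf\to P_tf$ uniformly. In particular $P_t$ preserves continuous functions.

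On the tree write $J_v=\epsilon_v\epsilon_{v'}|J_v|$, where $v'$ is the parent of $v$ and the $\epsilon$'s are independent fair signs. Multiply the spin, field and marks at $v$ by $\epsilon_v$. The model becomes a ferromagnet with couplings $|J_v|$ and with i.i.d.\ \emph{labels}
\[
\omega_v=(\xi_v,\ \text{initial spin},\ \text{marked clock}),
\]
independent of the tree and couplings. The law of a label is invariant under reversal of all its signs. Reversing all labels reverses all spins, and we call functions with this property \emph{odd}. For Gaussian fields, $\xi_v$ is independent of the rest of $\omega_v$.

We use this gauge from now on. Thus $0<\theta_v\le\tb:=\tanh\beta$. We write $\D=(T,J,\xi)$, and $\Theta(u,v)$ for the product of the $\theta$'s along the path from $u$ to $v$. The root has an extra coupling $J_o$ to the forced spin. We shall use the mass-transport identity \cite{AL}
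\begin{equation}\label{eq:MT}
\E\sum_v\Phi(o,v)=\E\sum_v\Phi(v,o).
\end{equation}
It holds for nonnegative functions $\Phi$ of the unrooted marked tree and two of its vertices.

Let $\s^v(t)$ be the dynamics of the isolated subtree $T_v$, so that $\s^o(t)$ is the full dynamics. Let $\s^{v,y}(t)$ be the same process with $h_v$ replaced by $y$. All these processes use the same labels. Each update is nondecreasing in the spins and the field. Hence $\s^{v,y}(t)$ is nondecreasing in $y$, and on $T_v$, at all times,
\begin{equation}\label{eq:sandwich}
\s^{v,h_v-J_v}\le\s^o\le\s^{v,h_v+J_v},\qquad
\s^{v,h_v-J_v}\le\s^v\le\s^{v,h_v+J_v}.
\end{equation}

Let $F^v_\tau(\s)$ be the mean of spin $v$ after a time $\tau$, for the dynamics on $T_v$ started at $\s$ with field $h_v+J_v$ at $v$. It is continuous and nondecreasing in $\s$. By monotonicity, the supremum defining $M$ is attained by the two histories that are constant before $t-\tau$. By the reversal symmetry we may take their final value to be $+1$ in the new gauge too. Therefore
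\begin{equation}\label{eq:M}
2M(t,\tau)=\E\Big[F^o_\tau\big(\s^{o,h_o+J_o}(t-\tau)\big)-F^o_\tau\big(\s^{o,h_o-J_o}(t-\tau)\big)\Big].
\end{equation}

\section{Dynamic Messages at Long Times}\label{sec:limit}

\subsection{Limit states}

For a configuration $\s$, compute $m^{(r)}_v(\s)$ by iterating \eqref{eq:BP}, starting from $m_w=\s_w$ at $r$ generations below $v$. Put $m_v(\s)=\limsup_r m_v^{(r)}(\s)$. This is a nondecreasing tail function of $\s$.

Under a Gibbs measure on $T_v$ the sequence $m^{(r)}_v$ is a backward martingale, and its limit is the mean of $\s_v$ given the tail. Removing one bond or changing one field multiplies a Gibbs measure by a density bounded above and below. So under any Gibbs measure on $T$ all these limits exist and solve \eqref{eq:BP}. Given the tail, the spins have the corresponding Bethe distributions.

Below we take limits in law jointly with $\D$. Since the law of $\D$ is fixed, such limits also hold for bounded test functions that are measurable in $\D$ and continuous in the other variables.

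The next lemma adapts standard facts to unbounded degrees. Its second part is Holley's argument \cite{Hol}, applied through finite graphs as in \cite{Shr}.

\begin{lemma}\label{lem:gibbs}
(i) For almost every tree, all fields and every Gibbs measure $\nu$, the operator $P_t$ is self-adjoint and positive semidefinite on $L^2(\nu)$. It fixes tail functions, and $P_tf\to\nu(f|\mathrm{tail})$ in $L^2(\nu)$.

(ii) In any limit in law of $(\D,\s^o(t_j))$ with $t_j\to\infty$, the configuration is Gibbs given $\D$.
\end{lemma}

\begin{proof}
(i) Let $Q_v$ be conditional expectation given all spins except $\s_v$. Then $P_t^{(n)}=\exp[-t\sum_{|v|\le n}(I-Q_v)]$ is a self-adjoint positive semidefinite contraction fixing tail functions. By the spectral theorem, $\|(I-Q_v)P^{(n)}_tf\|^2\le\|f\|^2/t$ for $|v|\le n$. These properties pass to the strong limit $P_t$. As $t\to\infty$, $P_t$ converges to an orthogonal projection. Its range contains the tail functions and is fixed by every $Q_v$, so it consists exactly of the tail functions.

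(ii) On the finite graph, in the original variables, let $\mu$ be the Gibbs measure and $\nu_t=\varphi\mu$ the law at time $t>0$. With $D$ the relative entropy, Jensen's inequality gives
\[
-\frac{d}{dt}D(\nu_t\|\mu)=\sum_i\mu[(\varphi-Q_i\varphi)\log\varphi]\ge\sum_iD(\nu_t\|\nu_tQ_i).
\]
Also $\E D(\nu_0\|\mu)\le\E[-\log\min\mu]=O(N)$.

Fix $r$. Let $e_i(t)$ be the supremum of $|\nu_t[(\s_i-Q_i\s_i)f]|$ over functions $|f|\le1$ of the spins other than $i$ within distance $r$ of $i$. Pinsker's inequality gives $e_i^2\le2D(\nu_t\|\nu_tQ_i)$. Letting $N\to\infty$, we obtain $\int_0^\infty\E e_o(t)^2dt<\infty$ on $T$. The integrand is Lipschitz in $t$, because the ball of radius $r$ has finite mean size and each clock has rate one. Thus $e_o(t)\to0$ in probability, and by \eqref{eq:MT} the same holds at every vertex. The limit satisfies all single-site Gibbs equations, and these imply the Gibbs property \cite{Geo}.
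\end{proof}

Fix $H$, a preparation and times $t_j\to\infty$. Along a subsequence, $\D$ and all the configurations $\s^v(t_j-\tau)$, for $v\in T$ and $\tau=0,1,2,\dots$, converge jointly in law. Call the limits $\eta^v_{-\tau}$, put $\eta^v=\eta^v_0$, and call this family a \emph{limit state}. Each $\eta^v_{-\tau}$ is Gibbs on $T_v$, and $\eta^v$ is obtained from it by the kernel $P_\tau$ of that subtree. By Lemma~\ref{lem:gibbs}(i), the two have the same law given $\D$, and almost surely the same values of all $m_w$.

The central quantity is the \emph{defect} of the limit state,
\begin{equation}
d=\sup_{n\ge1}\ c^{-n}\,\E\sum_{|v|=n}\big|m_v(\eta^o)-m_v(\eta^v)\big| .
\end{equation}
It compares the state that a branch reaches inside the graph with the state it reaches in isolation under the same noise.

\subsection{The memory controls the defect}

\begin{lemma}\label{lem:Md}
For every $\tau_0$, $\ d\le2e^{2\beta}\liminf_jM(t_j,\tau_0)$.
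\end{lemma}

\begin{proof}
Let $\tau\ge\tau_0$ be an integer. Apply $F_\tau^v$ to \eqref{eq:sandwich} at time $t_j-\tau$, use \eqref{eq:M} and $M(t_j,\tau)\le M(t_j,\tau_0)$, and let $j\to\infty$. This gives
\[
\E\sum_{|v|=n}\big|F^v_\tau(\eta^o_{-\tau})-F^v_\tau(\eta^v_{-\tau})\big|\le2c^n\liminf_jM(t_j,\tau_0).
\]
Given $\D$, the laws of the two configurations on $T_v$ do not depend on $\tau$. Each has a bounded density with respect to some Gibbs measure on $T_v$ with field $h_v+J_v$ at $v$. By Lemma~\ref{lem:gibbs}(i), $F^v_\tau\to\theta_v\oplus m_v$ in probability under both laws. So as $\tau\to\infty$ the summand tends in probability to $|\theta_v\oplus m_v(\eta^o)-\theta_v\oplus m_v(\eta^v)|$. Finally, the derivative of $x\mapsto\theta_v\oplus x$ is at least $(1-\tb)/(1+\tb)=e^{-2\beta}$.
\end{proof}

\subsection{The anomaly controls the defect}\label{sec:psi}

Assume Gaussian fields, and let $\gamma$ be the density of $h_o$. The monotone family $y\mapsto\s^{v,y}(t)$ is described by the thresholds
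\[
Y^v_u(t)=\inf\{y:\s^{v,y}_u(t)=+1\}\in[-\infty,\infty],\qquad u\in T_v .
\]
Pass to a further subsequence along which these converge too, to limits $Y^v_u$. Define $\eta^{v,y}$ by setting $\eta^{v,y}_u=+1$ exactly when $y>Y_u^v$. The field $h_v$ has a density and is independent of these thresholds, so almost surely none of $h_v$, $h_v\pm1$ is a threshold. Hence $\eta^v=\eta^{v,h_v}$. By \eqref{eq:sandwich}, both $\eta^o$ and $\eta^v$ lie between $\eta^{v,h_v-1}$ and $\eta^{v,h_v+1}$ on $T_v$. Put
\[
S_v(y)=\limsup_r\bigoplus_{k\text{ child of }v}\theta_km^{(r)}_k(\eta^{v,y}),\qquad
\psi(y)=\E S_o(y),\qquad q=\E\, m_o(\eta^o)^2 .
\]
The function $S_v$ is nondecreasing, takes values in $[-1,1]$, and is independent of $h_v$.

\begin{lemma}\label{lem:psi}
With $\Lambda(y)=\E[e^{2\beta|h_o|};\,|h_o-y|\le1]$ we have $d\le\int\Lambda\,d\psi$, and
\begin{equation}\label{eq:psi}
\int\gamma(y)e^{-2\beta|y|}d\psi(y)\ \le\ \lim_j\chi_{\rm FC}(t_j)-\beta(1-q)\ \le\ \int\gamma(y)e^{2\beta|y|}d\psi(y).
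\end{equation}
\end{lemma}

\begin{proof}
The derivative of $x\mapsto\tanh(\beta y)\oplus x$ lies between $e^{-2\beta|y|}$ and $e^{2\beta|y|}$. Therefore
\[
|m_v(\eta^o)-m_v(\eta^v)|\le e^{2\beta|h_v|}\,[S_v(h_v+1)-S_v(h_v-1)],
\]
and averaging gives the bound on $d$.

Let $G(y)=\tanh(\beta y)\oplus S_o(y)$, so that $m_o(\eta^o)=G(h_o)$. Gaussian integration by parts gives
\[
\lim_j\chi_{\rm FC}(t_j)=H^{-2}\,\E[h_oG(h_o)]=\E\int\gamma\,dG .
\]
By the chain rule for monotone functions, with the mean value theorem at jumps, the measure $dG-\beta(1-G^2)dy$ lies between $e^{-2\beta|y|}dS_o$ and $e^{2\beta|y|}dS_o$. Since $\E\int\gamma G^2dy=q$, this proves \eqref{eq:psi}.
\end{proof}

\section{The cavity equation}\label{sec:cavity}

This section proves the following statement, from which Theorems~\ref{th:memory} and \ref{th:anomaly} follow.

\begin{proposition}\label{prop}
Fix $\beta$. Suppose that there are limit states, with arbitrary preparations, whose field strengths $H_j$ tend to $H_*$ and whose defects $d_j$ tend to zero. Then $(\beta,H_*)$ is stable.
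\end{proposition}

\subsection{Distributions of cavity magnetizations}

Give the vertices further independent marks $W_v$, uniform on $[0,1]$. For $s\in[0,1]$ call $v$ \emph{revealed} if $W_v\le s$. Let $\D_s$ consist of $T$, $J$, $W$ and the $\xi_v$ at revealed vertices. Its \emph{top part} at level $n$ consists of the tree and couplings down to generation $n$, and the vertex data in generations below $n$ in number, that is, in generations $0,\dots,n-1$.

A \emph{survey} is a family of random probability measures $\pi_v$ on $[-1,1]$ with two properties.
\begin{itemize}
\item[(S1)] Given the top part at level $n$, the subtrees $T_v$ with $|v|=n$, decorated with $\D_s$ and $\pi$, are independent copies of the whole decorated tree.
\item[(S2)] $\pi_v$ is the law of the right side of \eqref{eq:BP} when the $m_k$ are drawn independently from the $\pi_k$, and $\xi_v$ is drawn afresh unless $v$ is revealed.
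\end{itemize}
For $|v|=n$, let $g_v(x)$ be the mean of $m_o$ when $m_v=x$, the other $m_w$ in generation $n$ are drawn from the $\pi_w$, and the unrevealed fields of earlier generations are drawn afresh. Write $\bar\pi$ for the mean of $\pi_o$.

\begin{lemma}\label{lem:survey}
Suppose that with positive probability $\pi_o$ is not a point mass. Then for some $\rho>0$
\begin{equation}\label{eq:an}
a_n:=\E\sum_{|v|=n}g_v'(0)^2\le16(1-\rho)^n ,
\end{equation}
and $\bar\pi$ is a function of $\D_s$.
\end{lemma}

\begin{proof}
\emph{An invariant cone.} Let $\mathcal C$ be the set of functions on $[-1,1]$ of the form
\[
g(x)=\text{const}+\int_{-\tb}^{\tb}\frac{x}{1+ax}\,\lambda(da),
\]
with $\lambda$ a finite nonnegative measure. They satisfy
\begin{equation}\label{eq:dist}
\tfrac14\,g'(0)\le g'(x)\le(1-\tb)^{-2}g'(0).
\end{equation}
For a child $k$ of the root, let $R_kg(x)$ be the mean of $g(m_o)$ in (S2) given $m_k=x$. We have
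\[
a\oplus x=a+(1-a^2)\frac{x}{1+ax} .
\]
So, up to a constant, $g$ is a positive mixture of the functions $a\oplus x$. Then $R_kg$ is, up to a constant, a positive mixture of functions $z\oplus\theta_kx$ with $|z|<1$. By the same identity these belong to $\mathcal C$. Hence $R_k\mathcal C\subset\mathcal C$. Since $g_o(x)=x$ and $g_k=R_kg_v$ for a child $k$ of $v$, with $R_k$ computed in $T_v$, every $g_v$ lies in $\mathcal C$.

\emph{A strict loss of variance.} For deterministic $g\in\mathcal C$ put
\[
V(g)=\E\Var_{\pi_o}(g),\qquad V_1(g)=\E\sum_{|k|=1}\Var_{\pi_k}(R_kg).
\]
The $m_k$ are independent, so Bessel's inequality gives $V_1(g)\le V(g)$. Equality forces $g(m_o)=\text{const}+\sum_kR_kg(m_k)$ for almost every realization of the survey. By continuity this then holds on the product of the supports. We show that it is impossible when $\lambda\ne0$.

The function $y\mapsto g(\tanh y)$ is, up to a constant, a positive mixture of $\tanh(y+\artanh a)$ with $|\artanh a|\le\beta$. So it is strictly concave for $y>\beta$ and strictly convex for $y<-\beta$. By hypothesis there is $u>0$ such that, with positive probability, $\pi_k$ is not a point mass and has a support point $x$ with $|\artanh(\theta_kx)|\ge u$. We may fix the sign of $x$. Take it positive, the other case being symmetric.

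For every $\ell$ there is positive probability that the root has exactly $\ell$ children, all of this kind, and an admissible value of $\beta h_o$ in a bounded interval independent of $\ell$. Fix that value, and put $\ell-2$ children at their chosen support points. The other two contribute at most $2\beta$ in absolute value to $\artanh m_o$. For large $\ell$ we therefore have $\artanh m_o>\beta$ whatever their values. Let each of these two take two distinct support values. By strict concavity the mixed second difference of $g(m_o)$ is nonzero, which contradicts additivity.

Thus $V_1(g)<V(g)$. Both sides are homogeneous of degree two and weakly continuous in $\lambda$. The probability measures on $[-\tb,\tb]$ form a compact set, so $V_1\le(1-\rho)V$ on $\mathcal C$ for some $\rho>0$.

\emph{Iteration.} By (S1), $g_v$ is independent of the decorated subtree $T_v$. Hence $A_n=\E\sum_{|v|=n}\Var_{\pi_v}(g_v)$ satisfies
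\[
A_n=\E\sum_{|v|=n}V(g_v),\qquad A_{n+1}=\E\sum_{|v|=n}V_1(g_v)\le(1-\rho)A_n .
\]
By \eqref{eq:dist}, $V(g)\ge g'(0)^2A_0/16$. Since $A_0>0$, we obtain \eqref{eq:an}.

Given the top part at level $n$, $\bar\pi$ is a function of the independent measures $\pi_v$, $|v|=n$. Changing one of them changes $\bar\pi$ by at most the oscillation of $g_v$, which is at most $2(1-\tb)^{-2}g_v'(0)$. By the Efron--Stein inequality, the expected conditional variance of $\bar\pi$ is at most $2(1-\tb)^{-4}a_n$. This tends to zero, so $\bar\pi$ is a function of $\D_s$.
\end{proof}

\subsection{Approximate solutions}

\begin{lemma}\label{lem:endo}
Let $H_j\to H_*$. Let $f_j$ be odd measurable functions of the labelled tree with values in $[-1,1]$, and let $f_{j,v}$ be the value of $f_j$ on $T_v$. Suppose that
\begin{equation}\label{eq:approx}
\E\Big|f_{j,o}-\Big(\tanh(\beta H_j\xi_o)\oplus\bigoplus_{|k|=1}\theta_kf_{j,k}\Big)\Big|\longrightarrow0 .
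\end{equation}
Then every limit in law $(\D,(m_v))$ of $(\D,(f_{j,v}))$ is an odd endogenous solution of \eqref{eq:BP} at $H_*$. If $H_*>0$, it satisfies \eqref{eq:AT}.
\end{lemma}

\begin{proof}
The limit solves \eqref{eq:BP}, and its law is invariant under reversal of $(\xi,m)$. Put $q_1=\E m_o^2$ and $q_0=\E[\E(m_o|\D)^2]$. Endogeny means $q_0=q_1$. Suppose instead that $q_0<q_*<q_1$ for some $q_*$.

Let $\mathcal F_s$ be generated by $T$, $J$, $W$ and the whole labels at revealed vertices. Given $(T,J)$, take the orthogonal Hoeffding decomposition $f_j=\sum_Af_{j,A}$ in the independent labels, indexed by finite vertex sets $A$. The term $A=\emptyset$ vanishes because $f_j$ is odd. Thus
\[
\E\big[\E(f_j|\mathcal F_s)^2\big]=\E\sum_{A\ne\emptyset}s^{|A|}\|f_{j,A}\|^2
\]
increases continuously from $0$ to $\E f_j^2$. For large $j$ choose $s_j$ at which it equals $q_*$, and let $\pi_{j,v}$ be the law of $f_{j,v}$ given $\mathcal F_{s_j}$. Along a subsequence $s_j\to s$, and the $\pi_{j,v}$ converge in law jointly with $\D$, $W$ and the $f_{j,v}$.

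The limit $(\pi_v)$ is a survey for $s$ and $H_*$. To see this, note that in any fixed number of generations the revealed sets for $s_j$ and $s$ agree with probability tending to one. Property (S1) holds for each $j$, because $\pi_{j,v}$ depends only on data inside $T_v$, and it passes to the limit. The mean Wasserstein distance between the two measures equated in (S2) is bounded by \eqref{eq:approx}, so (S2) holds in the limit.

We have $\E\bar\pi^2=q_*$, so the mean variance of $\pi_o$ is $q_1-q_*>0$. By Lemma~\ref{lem:survey}, $\bar\pi$ is a function of $\D_s$. For any bounded function $\Phi$ of finitely many generations of $\D_s$, the definition of $\pi_{j,o}$ gives in the limit $\E[\bar\pi\Phi]=\E[m_o\Phi]$. Hence $\bar\pi=\E(m_o|\D_s)$. Since $W$ is independent of $(\D,m_o)$, this yields $q_*\le q_0$, a contradiction. The solution is therefore endogenous, and it is odd by the reversal invariance.

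Now let $H_*>0$ and $s<1$. The laws of the $m_v$ given $\D_s$ form a survey. Its root measure is not a point mass when $o$ is unrevealed, because $\xi_o$ is symmetric and not almost surely zero. Thus $a_n\le16$ for all $n$ and $s$. As $s\uparrow1$, these laws tend to the point masses at $m_v$, by martingale convergence. Fatou's lemma and \eqref{eq:dist} then bound the expectation in \eqref{eq:AT} by $16(1-\tb)^{-4}$.
\end{proof}

For an odd endogenous solution, $\epsilon_vm_v$ depends only on the original disorder in $T_v$. It is an endogenous solution in the original variables, with the same squared derivatives.

\subsection{The paramagnet cannot be reached}

In zero field we must still exclude the solution $m=0$. We adapt to the Poisson tree the correlation bound known on regular trees \cite{Lyo,BSV}. Here $\s=\s^o(t)$.

\begin{lemma}\label{lem:corr}
If $\kappa>1$, there is a constant $K$ such that, for all $H$, $t$, $n$ and all preparations,
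\[
\E\sum_{|v|=n}\Theta(o,v)\,\s_o\s_v\le K(n+1)^2\kappa^{n/2}.
\]
\end{lemma}

\begin{proof}
Given $(T,J)$, take the Hoeffding decomposition $\s_v=\sum_{A\neq\emptyset}\s_{v,A}$ and put $\alpha(v,w)^2=\sum_{A\ni w}\|\s_{v,A}\|^2/|A|$. Then $\sum_w\alpha(v,w)^2=1$. By Cauchy--Schwarz,
\[
\E(\s_o\s_v|T,J)\le\sum_w\alpha(o,w)\alpha(v,w).
\]
Let $p$ be the vertex common to the three paths joining $o$, $v$ and $w$. For $|v|=n$,
\[
\Theta(o,v)\alpha(o,w)\alpha(v,w)\le\frac{\kappa^{n/2}}2\left[\alpha(o,w)^2\frac{\Theta(p,v)^2}{\kappa^{\,n-|p|}}+\alpha(v,w)^2\frac{\Theta(o,p)^2}{\kappa^{|p|}}\right].
\]
After summing over $v$ and $w$, the two terms have equal means by \eqref{eq:MT}. Let $Z_l(p)$ be the sum of $\kappa^{-l}\Theta(p,v)^2$ over the vertices $v$ lying $l$ generations below $p$. For fixed $w$ there is at most one possible $p$ in each generation. So the quantity to be bounded is at most
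\begin{equation}\label{eq:max}
\kappa^{n/2}\sum_{i=0}^n\E\max_{|p|=i}Z_{n-i}(p),
\end{equation}
where an empty maximum is zero.

The functions $\phi_l(x)=\log\E e^{xZ_l(o)}$ satisfy $\phi_0(x)=x$ and
\[
\phi_{l+1}(x)=c\,\E\big[e^{\phi_l(x\theta^2/\kappa)}-1\big],\qquad\theta=\tanh\beta J .
\]
Put $B=4/(\kappa-1)$ and $x_0=\min(1/B,1/2)$. We claim that $\phi_l(x)\le x+Bx^2$ on $[0,x_0]$. If this holds for $l$, then $e^{\phi_l(x)}-1\le x+(B+4)x^2$ on that interval. Since $c\,\E\theta^4\le\kappa$, it follows that $\phi_{l+1}(x)\le x+(B+4)x^2/\kappa=x+Bx^2$, proving the claim.

In particular $\phi_l(x_0)\le1$. By Jensen's inequality, the $i$-th expectation in \eqref{eq:max} is at most $x_0^{-1}\log(1+ec^i)$, which proves the lemma.
\end{proof}

\subsection{Proofs of the low-temperature results}

\begin{proof}[Proof of Proposition~\ref{prop}]
For the $j$-th limit state consider the odd function $f=m_o^{(r)}(\s^o(t))$. Its value on $T_v$ is $m_v^{(r)}(\s^v(t))$. Let $t$ run through the times defining the state, and then let $r\to\infty$. These values converge in law, jointly with $\D$, to $(m_v(\eta^v))_v$.

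The $m_v(\eta^o)$ solve \eqref{eq:BP} exactly, and the right side of \eqref{eq:BP} is Lipschitz in each $m_k$ with constant $(1-\tb^2)^{-1}$. We can therefore choose $f_j$ of this form with error at most $c\,d_j/(1-\tb^2)+1/j$ in \eqref{eq:approx}. We can also require its joint law to be within $1/j$ of that of $(\D,(m_v(\eta^v)))$. By Lemma~\ref{lem:endo}, every subsequential limit of the latter is an odd endogenous solution at $H_*$. If $H_*>0$ it satisfies \eqref{eq:AT}, and we are done.

If $H_*=0$ the solution vanishes, as shown in Section~\ref{sec:model}. So $\E|m_o(\eta^o)|\to0$, and for each $n$
\[
\E\sum_{|v|=n}|m_v(\eta^o)|\le c^n\big(d_j+\E|m_o(\eta^o)|\big)\longrightarrow0 .
\]
The Bethe distribution on generations $0,\dots,n$ therefore tends in probability to the zero-field Ising measure with free boundary. Under that measure the correlation of $o$ and $v$ is $\Theta(o,v)$. By dominated convergence,
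\[
\E\sum_{|v|=n}\Theta(o,v)\,\eta^o_o\eta^o_v\longrightarrow\kappa^n .
\]
If $\kappa>1$, the bound of Lemma~\ref{lem:corr} passes to limit states and gives $\kappa^{n/2}\le K(n+1)^2$ for all $n$, which is false. Hence $\kappa\le1$, and $(\beta,0)$ is stable.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{th:memory} and \ref{th:anomaly}]
By Proposition~\ref{prop} there are $\varepsilon,d_0>0$ such that every limit state with $|H-H_*|<\varepsilon$ has $d\ge d_0$. Choose times realizing $\liminf_tM(t,\tau)$ and extract a limit state. Lemma~\ref{lem:Md} gives Theorem~\ref{th:memory} with $\delta=e^{-2\beta}d_0/2$.

For Theorem~\ref{th:anomaly}, choose times realizing $\liminf_t\Delta(t,\tau)$ and extract a limit state. If $\nu$ is the law of $\eta^o$ given $\D$, then $C(t_j+\tau,t_j)\to\E\,\nu(\s_oP_\tau\s_o)$. This is at least $q$ by Lemma~\ref{lem:gibbs}(i). So \eqref{eq:psi} gives
\[
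\liminf_t\Delta(t,\tau)\ge\int\gamma(y)e^{-2\beta|y|}d\psi(y).
\]
The function $\Lambda$ is bounded and vanishes at infinity. Choose $y_0$ with $\Lambda\le d_0/4$ outside $[-y_0,y_0]$. The measure $d\psi$ has mass at most $2$, and $\int\Lambda\,d\psi\ge d_0$. It therefore gives mass at least $d_0/(2\sup\Lambda)$ to $[-y_0,y_0]$. We may take $\delta_H=\gamma(y_0)e^{-2\beta y_0}d_0/(2\sup\Lambda)$.
\end{proof}

\section{The high-temperature phase}\label{sec:high}

We now prove Theorem~\ref{th:high}. Assume $\kappa\le1$ and Gaussian fields, and take any limit state, extended as in Section~\ref{sec:psi}.

\subsection{One field does not change the state}

Let $h'$ be an independent copy of $h_o$. Put $\eta=\eta^{o,h_o}$ and $\eta'=\eta^{o,h'}$, with cavity magnetizations $m_v$ and $m_v'$. Given $(\D,h')$, each configuration is Gibbs for its own root field, and they are ordered as $h_o$ and $h'$ are.

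The map $x\mapsto\artanh(\theta_v\tanh x)$ has derivative at most $\theta_v$, with equality only at $x=0$. Iterating \eqref{eq:BP} gives, for $n\ge1$,
\[
|S_o(h_o)-S_o(h')|\le\frac1{1-\tb^2}\sum_{|v|=n}\Theta(o,v)\,|m_v-m_v'| .
\]
In the Bethe distribution the mean of spin $v$ is $m_v\oplus z_v$, where $z_v$ is the contribution of its parent. Here $|z_v|\le\tb$, and $z_v$ is nondecreasing in the root field and in the other $m_w$ of generation $n$. The two means thus differ by at least $e^{-2\beta}|m_v-m'_v|$, in the direction given by the order of $h_o$ and $h'$. Averaging,
\[
\E\big(|m_v-m_v'|\,\big|\,\D,h'\big)\le e^{2\beta}\,\E\big(|\eta_v-\eta'_v|\,\big|\,\D,h'\big).
\]

We estimate the right side at finite times. Given $(T,J)$, let $\zeta_t(v,u)^2$ be the variance of $\E(\s^o_v(t)|T,J,h_u)$. The fields are independent, so $\sum_u\zeta_t(v,u)^2\le1$ by Bessel's inequality. By monotonicity,
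\[
\E\big(|\s^{o,h_o}_v(t)-\s_v^{o,h'}(t)|\,\big|\,T,J\big)\le\sqrt2\,\zeta_t(v,o).
\]
Combine the three displays and apply Cauchy--Schwarz, using $\E\sum_{|v|=n}\Theta(o,v)^2=\kappa^n\le1$. With a constant $K'$ depending only on $\beta$,
\[
\big(\E|S_o(h_o)-S_o(h')|\big)^2\le K'\liminf_j\ \E\sum_{|v|=n}\zeta_{t_j}(v,o)^2 .
\]
By \eqref{eq:MT}, $\E\sum_v\zeta_t(v,o)^2=\E\sum_u\zeta_t(o,u)^2\le1$. So the right side is summable over $n$, while the left side does not depend on $n$. The left side must vanish, and $\psi$ is constant. Lemma~\ref{lem:psi} now gives
\begin{equation}\label{eq:zero}
d=0,\qquad\lim_j\chi_{\rm FC}(t_j)=\beta(1-q).
\end{equation}

\subsection{Convergence}

Apply the proof of Proposition~\ref{prop} to the constant sequence formed by this limit state. It shows that $m_v(\eta^o)=m_v(\eta^v)$ is an odd endogenous solution.

This solution is unique. Any endogenous solution in the original variables becomes, in our gauge, an odd function of the labelled subtree. For two of them put $x_v=\artanh m_v$ and $x'_v=\artanh m_v'$. Then $x_o-x'_o$ is a Poisson sum of independent, bounded, centred terms, so
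\[
\E(x_o-x_o')^2=c\,\E\big[\artanh(\theta\tanh x_o)-\artanh(\theta\tanh x'_o)\big]^2\le\kappa\,\E(x_o-x'_o)^2 ,
\]
where $\theta=\tanh\beta J$ is independent of $(x_o,x'_o)$. The inequality is strict unless $x_o=x'_o$ almost surely. Since $\kappa\le1$, the solutions coincide.

Let $\nu_*$ be the Gibbs measure with the Bethe distributions of this solution. Given $\D$ and the tail, $\eta^o$ has law $\nu_*$, which depends on $\D$ alone. Hence $\nu_*$ has trivial tail and is the same for all limit states. By Lemma~\ref{lem:gibbs}(i), for every local $f$,
\[
\lim_{\tau\to\infty}\lim_{t\to\infty}\E\big|P_\tau f(\s^o(t))-\nu_*(f)\big|=0 .
\]
By the Markov property this gives the claimed convergence of local laws. It also gives $\lim_\tau\lim_tC(t+\tau,t)=q$, and with \eqref{eq:zero} the statement about $\Delta$ follows.

Finally, replacing $h_o$ by $h_o\pm J_o$ changes the law of $\D$ by an integrable density. So $\s^{o,h_o\pm J_o}(t)$ converges in law, jointly with $\D$, to a sample of $\nu_*^\pm\propto e^{\pm\beta J_o\s_o}\nu_*$. These two measures are equivalent and have trivial tail. As $t\to\infty$ and then $\tau\to\infty$, both terms in \eqref{eq:M} tend to $\E\,\nu_*^+(\s_o)$. This completes the proof of Theorem~\ref{th:high}. \qed

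\section{Conclusions}

For the Viana--Bray model with bounded symmetric couplings, we have shown that messages with fading memory force the existence of a stable replica symmetric solution. Below the spin-glass transition, in zero or weak field, the memory assumption behind the Cavity Master Equation therefore fails. So does its analogue for every finite window, by a margin independent of the window and of the cooling schedule. In a weak nonzero Gaussian field the same mechanism gives a positive anomaly. For nonzero Gaussian fields at and above the transition temperature, the factorization used in \cite{CME} becomes exact at long times.

The bound concerns the messages, and it does not exclude a closure predicting some averaged observable well. The constants come from compactness and are not explicit. We have not proved that the memory fades at $H=0$ for $\kappa\le1$, or at stable points with $\kappa>1$. The latter would identify the onset of irreversibility with the de Almeida--Thouless line. The proof also leaves open whether the memory resides at times that grow with $t$, as in \cite{CK}, or at early times, as the simulations of \cite{BBMPR} suggest.

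\end{document}
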